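# $K$-Beam Friction: Beam Thresholds and Lower Bounds for Convex–Concave Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-beam algorithm of Hamm and Noh trains the minimizing player against the best of $K$ adversaries, up to a tolerance $\epsilon_i$. Its known guarantee assumes that the adversaries track a finite set of inner maximizers. We study how far this assumption can be removed for unconstrained convex–concave problems with a Lipschitz gradient and a saddle point. We use standard diminishing step sizes $\rho_i$, tolerances decreasing to zero, and symmetric random tie-breaking.

For real-analytic objectives and $\sum_i\rho_i\epsilon_i=\infty$, the last iterate converges from almost every start if and only if $K$ exceeds the largest multiplicity of an undamped frequency. For quadratic objectives we find the exact threshold for all such tolerance schedules, whether or not this sum diverges. In particular, a generic $d\times d$ bilinear game needs two beams if the sum diverges and $d+1$ beams otherwise.

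Two further lower bounds hold for every way of weighting the beams. On any invertible bilinear game of norm at most one, from a Gaussian start with beam offsets $O(\sqrt d)$, the steps must with high probability sum to $d/(6K)-O(1)$ before any iterate approaches the solution. Without analyticity, there is a problem in five variables on which every $K$ fails from every start in the unit ball.

## 1 Introduction

Training one model against several adversaries is a common remedy for unstable minimax optimization, notably in generative adversarial networks (Durugkar et al., 2017; Neyshabur et al., 2017). Hamm and Noh (2018) developed it into a general method for minimizing
$$\phi(u)=\sup_v f(u,v).$$
Their $K$-beam algorithm moves $K$ candidates $v^1,\dots,v^K$ by gradient ascent. It moves $u$ by gradient descent against those candidates whose values are within $\epsilon_i$ of the best.

Their convergence result (their Theorem 7, which we call the *tracking theorem*) is conditional. It assumes that the set $R(u)$ of inner maximizers is finite and that the beams approximate it increasingly well during the run. It does not say for which $K$ this happens. For infinite $R(u)$ they give only an approximation by a fixed grid. Yet on their "seesaw" surface, where $R(u^*)$ is an interval, they observe that one beam fails and two succeed.

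The simplest problem of this kind shows a mechanism other than tracking. Take $f(u,v)=uv$ and $\epsilon_i=0$, with two beams $\bar v\pm a$, where $a>0$. Both beams receive the same gradient, so $a$ never changes. In the limit of small steps,
$$\dot u=-\bar v-a\,\operatorname{sign}(u),\qquad \dot{\bar v}=u .$$
This is a harmonic oscillator with dry friction, and the friction coefficient is half the distance between the beams. In higher dimensions, $K$ beams supply friction in at most $K-1$ directions.

In this paper we determine when that friction is enough. All results concern the unprojected algorithm on convex–concave functions with a Lipschitz gradient and a saddle point, with the tie-breaking and schedules of Secs. 4 and 5.

1. **Exact thresholds (Theorem 7).** To an analytic $f$ we attach two integers $m\le r$. For $f=u^TMv$, $r$ is the rank of $M$ and $m$ is the largest multiplicity of a nonzero singular value. For last-iterate convergence from almost every start, $r+1$ beams always suffice and $m$ beams never do. If $\sum\rho_i\epsilon_i=\infty$, the threshold is exactly $m+1$. If the sum is finite and $f$ is quadratic, an explicit algebraic test decides whether it is $m+1$ or $r+1$.

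2. **Few beams are slow (Theorem 8).** Consider any invertible $d\times d$ bilinear game of norm at most one, with a Gaussian start and beam offsets $O(\sqrt d)$. With high probability, no weighting of the beams approaches the solution before the steps sum to $d/(6K)-O(1)$. With steps of size $1/i$, this takes $\Omega(e^{d/(6K)})$ iterations.

3. **Without analyticity no threshold exists (Theorem 9).** For each step-size schedule there is a problem on $\mathbb R^2\times\mathbb R^3$ on which even the best iterate fails, for every $K$, every weighting and every start in the unit ball.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 states the algorithm, Sec. 5 presents the results, and Sec. 6 applies them to simple surfaces. Sec. 7 concludes. All proofs are in the Appendix.

## 2 Related work

The case $K=1$ goes back to Arrow et al. (1958). Holding and Lestas (2021) showed that the limiting trajectories of the convex–concave gradient flow solve a linear equation. For linearly constrained problems with an analytic objective, they described those trajectories through the lines on which the objective is affine. Theirs is the closest analysis to ours, and our use of analyticity follows it. Bailey et al. (2020) established cycling of alternating updates on bilinear games. Shugart and Altschuler (2025) showed that nonnegative step sizes cannot repair descent-ascent on such games, whereas negative ones can.

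Extragradient and optimistic methods converge with one adversary (Korpelevich, 1976; Popov, 1980). Our lower bounds therefore concern what additional adversaries can achieve, and are not oracle lower bounds. Theorems 8 and 9 cover the mean, maximum and softmax weightings of adversaries considered by Durugkar et al. (2017). The survey of Wiatrak et al. (2019) notes that it is unclear how to choose the number of discriminators. We know of no earlier threshold on $K$ for convergence of the $K$-beam iteration.

Several ideas below have counterparts elsewhere. The number of inputs needed to control a linear system is the largest geometric multiplicity of an eigenvalue, by the test of Hautus (1969). This is the origin of $m$. Fedorov and Ovseevich (2016) studied dry-friction control of many oscillators. Pasqualetti et al. (2014) bounded control energy in terms of the ratio of states to inputs. Theorem 8 is in that spirit and uses a Krylov-subspace argument as in Nemirovsky (1992). Bhaskara et al. (2023) exploited the gain from taking the better of two choices in online learning. Our passage to limiting trajectories is the standard one of stochastic approximation (Benaïm, 1999).

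## 3 Backgrounds

Throughout, $f:\mathbb R^d\times\mathbb R^D\to\mathbb R$ is convex in $u$ and concave in $v$, has a Lipschitz gradient, and has a saddle point. The saddle points form a product $U^*\times V^*$. Here $U^*$ is the set of minimizers of $\phi$, and we write $\phi^*$ for the minimum. Except in the statement of Theorem 9, we place a saddle point at the origin and normalize $f(0,0)=0$. Thus
$$f(0,v)\le 0\le f(u,0).$$

**Definition.** The *flat sets* of $f$ are
$$U_0=\{u: f(u,0)=0\},\qquad V_0=\{v: f(0,v)=0\}=R(0).$$
When $f$ is twice differentiable, its *coupling matrix* is $M=\nabla^2_{uv}f(0,0)\in\mathbb R^{d\times D}$.

We use the following classical result.

**Lemma 1** (Robbins and Siegmund, 1971). *Let $E_i,D_i\ge0$ be adapted random variables, and let $\alpha_i\ge0$ be summable constants. If $\mathbb E[E_{i+1}\mid\mathcal F_i]\le(1+\alpha_i)E_i-D_i$, then almost surely $E_i$ converges to a finite limit and $\sum_iD_i<\infty$.*

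## 4 Algorithm

**Algorithm 1** ($K$-beam descent; Hamm and Noh, 2018). Given $u_0$ and $v_0^1,\dots,v_0^K$, repeat for $i=0,1,\dots$

1. Compute $x_i^k=f(u_i,v_i^k)$ and $I_i=\{k: x_i^k\ge\max_l x_i^l-\epsilon_i\}$.
2. Draw a probability vector $\lambda_i$ supported on $I_i$. Its conditional mean $\bar\lambda_i$, given the past, is uniform on $I_i$.
3. Take the min step and then the max step:
$$u_{i+1}=u_i-\rho_i\sum_k\lambda_i^k\nabla_uf(u_i,v_i^k),\qquad v_{i+1}^k=v_i^k+\rho_i\nabla_vf(u_{i+1},v_i^k).\tag{1}$$

Some remarks on this formulation follow.

- Hamm and Noh take a random convex combination without specifying its law. Step 2 covers a uniformly random active beam, a uniformly random point of the simplex on $I_i$, and the plain average.
- A constant ratio between the two players' step sizes reduces to (1) by rescaling $v$. This does not change the thresholds below.
- As in their pseudocode, there is no projection. We also add no regularizer.
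- By *arbitrary weights* we mean (1) with any probability vectors $\lambda_i$, even ones chosen with full knowledge of $f$.

We write $t_i=\sum_{j<i}\rho_j$ for the elapsed time and $\bar v_i$ for the mean of the beams.

## 5 Analysis

**Assumptions.** *The steps $\rho_i>0$ are nonincreasing, with $\sum\rho_i=\infty$ and $\sum\rho_i^2<\infty$. The tolerances $\epsilon_i\ge0$ are nonincreasing and tend to zero. In Secs. 5.1 and 5.2, $f$ is real analytic.*

*Remark on the assumptions.* The tracking theorem allows $f$ to be nonconcave in $v$. Our positive result needs concavity, but assumes nothing about the run and allows infinite $R(u)$. Our negative results hold despite concavity.

**Definition.** We say that *$K$ beams suffice* if, for Lebesgue-almost every initialization, $u_i$ converges almost surely to a minimizer of $\phi$.

### 5.1 Analytic $f$, sources of damping

An analytic function is bilinear along its flat directions.

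**Lemma 2.** *The sets $U_0$ and $V_0$ are linear subspaces. For all $p\in U_0$, $q\in V_0$ and all $u,v$,*
$$f(u+p,v+q)=f(u,v)+\langle p,Mv\rangle+\langle u,Mq\rangle+\langle p,Mq\rangle.\tag{2}$$
*Moreover, $U^*=U_0\cap\ker M^T$ and $V^*=V_0\cap\ker M$.*

In particular $f$ is invariant under translation by $U^*\times V^*$. The next definition therefore does not depend on which saddle point is the origin.

**Definition.** For $\omega>0$, let
$$Y=MV_0,\qquad Z=\{p\in Y\cap U_0: M^Tp\in V_0\},\qquad Z_\omega=\{p\in Z: MM^Tp=\omega^2p\}.$$
The *rank* of $f$ is $r=\dim Y$, and its *multiplicity* is $m=\max_{\omega>0}\dim Z_\omega$. We call $f$ *lossless* if $Z=Y$.

Thus $m\le r\le\min(d,D)$. The space $Z_\omega$ carries the undamped one-beam oscillations of frequency $\omega$. Every bilinear game is lossless.

The next lemma expresses the friction. Put
$$E_i=\|u_i\|^2+\frac1K\sum_k\|v_i^k\|^2,\qquad s_i=\max_kx_i^k-\min_kx_i^k,$$
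$$\Delta(u,v)=f(u,v)-\langle\nabla_vf(u,v),v\rangle .$$

**Lemma 3.** *The function $\Delta$ is nonnegative and vanishes only on $U_0\times V_0$. Almost surely, $E_i$ converges and*
$$\sum_i\rho_i\sum_k\Delta(u_i,v_i^k)<\infty,\qquad \sum_i\rho_is_i\mathbf 1\{s_i>\epsilon_i\}<\infty .$$

Let $Q$ be the orthogonal projection onto $V_0$. By (2), the vectors $Q(v_i^k-v_i^1)$ do not depend on $i$. The friction that persists therefore acts in the subspace
$$B=\operatorname{span}\{MQ(v_0^k-v_0^1):2\le k\le K\}\subseteq Y .$$

**Lemma 4.** *For almost every choice of initial beams, the following hold.*

*(a) If $K\ge r+1$, then $B=Y$.*

*(b) If $K\ge m+1$, then $Z_\omega\cap B^\perp=\{0\}$ for all $\omega>0$.*

*(c) If $K\ge m+1$ and $f$ is not lossless, there is no pair $(p,\omega)$ with*
$$0\ne p\in Z\cap B^\perp,\qquad \omega>0,\qquad (MM^T-\omega^2I)p\in B.\tag{3}$$

### 5.2 Analytic $f$, the number of beams

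There are two obstructions to convergence. In the first, some oscillation is invisible to all differences between beams.

**Lemma 5.** *Let $K\le m$. For any initial beams, every $u_0$ outside a hyperplane, and arbitrary weights, $u_i$ does not converge.*

In the second, the min step keeps the beams nearly tied, and $u_i$ oscillates along the set of ties with almost no loss of energy.

**Lemma 6.** *Let $f$ be quadratic and lossless, let $K\le r$, and let $\sum\rho_i\epsilon_i<\infty$. There is a nonempty open set of initializations from which $u_i$ does not converge, for any choice of weights $\lambda_i$ supported on $I_i$.*

Our main theorem matches these two lower bounds.

**Theorem 7.** *Let $f$ be real analytic, under the assumptions above.*

*(i) If $\sum\rho_i\epsilon_i=\infty$, or if $f$ is not lossless, then $K$ beams suffice if and only if $K\ge m+1$.*

*(ii) If $\sum\rho_i\epsilon_i<\infty$ and $f$ is lossless and quadratic, then $K$ beams suffice if and only if $K\ge r+1$.*

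*(iii) In all cases, $K$ beams suffice when $K\ge r+1$ and do not suffice when $K\le m$.*

The tolerance matters for the following reason. While all beams are within $\epsilon_i$ of the best, their offsets exert no mean force on $u$. At any other step, the expected energy loss from friction is at least of order $\rho_i\epsilon_i$. Forcing $u$ to oscillate along the ties forever thus costs energy of order $\sum\rho_i\epsilon_i$.

The theorem leaves one case unresolved. For lossless, non-quadratic $f$ with $\sum\rho_i\epsilon_i<\infty$, we have only the bounds in (iii).

### 5.3 Bilinear $f$, the time to converge

Two beams can suffice in any dimension, but they need time proportional to that dimension.

**Theorem 8.** *Let $f=u^TMv$, where $M\in\mathbb R^{d\times d}$ is invertible and $\|M\|\le1$, so that $U^*=\{0\}$. Let $v_0^k=w_0+a^k$ for fixed offsets with $\|a^k\|\le R\sqrt d$, where $R\ge1$. Let $(u_0,w_0)$ be standard Gaussian, and put $\sigma=\exp(-\sum\rho_i^2)$.*

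*With probability at least $1-5d\sigma^{-2}e^{-d/32}$, simultaneously for all choices of arbitrary weights,*
$$\|u_n\|\ge\frac{\sigma\sqrt d}{4}\qquad\text{whenever}\qquad t_n\le\frac16\Big(\frac dK-2-\log\frac{8R}\sigma\Big).$$

This holds for each such matrix, however well conditioned. For $\rho_i=1/(i+1)$ we have $t_n\le1+\log n$, so for fixed $R$ the number of iterations needed is $\Omega(e^{d/(6K)})$.

### 5.4 Non-analytic $f$

Analyticity preserves the differences between beams in the flat directions. Without it, the beams can merge so quickly that their total friction is negligible.

**Theorem 9.** *For every step-size schedule satisfying the assumptions, there is a convex–concave $f:\mathbb R^2\times\mathbb R^3\to\mathbb R$, with a $1$-Lipschitz gradient and a saddle point, with the following property. For every $K$, every initialization with $\|u_0\|\le1$ and all $\|v_0^k\|\le1$, and arbitrary weights,*
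$$\phi(u_i)\ge\phi^*+1\qquad\text{for all } i.$$

In the example, the beams circle along a soft wall that slowly contracts. The wall damps their radial differences, and rotation exposes every direction to that damping. The orbit survives because the radius of the wall has a positive limit.

## 6 Examples

The table gives the least sufficient $K$ for several surfaces, with $d\ge2$. Its entries follow from Theorem 7 and are not numerical estimates.

| $f(u,v)$ | $r$ | $m$ | lossless | $\sum\rho_i\epsilon_i<\infty$ | $\sum\rho_i\epsilon_i=\infty$ |
|---|---|---|---|---|---|
| (a) $u^2-v^2+2uv$ | 0 | 0 | yes | 1 | 1 |
| (b) $-\pi uv$ | 1 | 1 | yes | 2 | 2 |
| (c) $\sum_{j\le d}u_jv_j$ | $d$ | $d$ | yes | $d+1$ | $d+1$ |
| (d) $\sum_{j\le d}j\,u_jv_j$ | $d$ | 1 | yes | $d+1$ | 2 |
| (e) $\sum_{j\le d}j\,u_jv_j+\log\cosh u_1$ | $d$ | 1 | no | 2 | 2 |

**Summary and discussions**

- Surface (b) is the quadratic approximation of the seesaw $-v\sin(\pi u)$ at its saddle point. Its threshold agrees with the observations of Hamm and Noh.
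- Their experiments use $\epsilon_i=0$. On surface (d), with $\rho_i=1/(i+1)$, that choice needs $d+1$ beams. The choice $\epsilon_i=1/\log(i+2)$ needs two.
- On surface (e), one beam cycles in every coordinate but the first. With two beams, keeping them tied couples the coordinates, and the curvature in $u_1$ damps them all.

## 7 Conclusions

For analytic convex–concave problems under our assumptions, a count of beams can replace the tracking hypothesis. We found the exact count except in the lossless, non-quadratic case with $\sum\rho_i\epsilon_i<\infty$. The resulting convergence has no dimension-free rate for fixed $K$, and it does not extend to all functions with a Lipschitz gradient.

Three questions remain open: the threshold in the exceptional case, whether Theorem 9 has a $C^\infty$ version, and whether Algorithm 1 attains time of order $d/K$ on suitable games.

# Appendix

## A Proofs

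We write $\iota=\sqrt{-1}$. A superscript $+$ denotes the value after one step.

### Proof of Lemma 2

The set $U_0$ consists of the minimizers of $f(\cdot,0)$, so it is convex. If $p\in U_0$, then $t\mapsto f(tp,0)$ vanishes on $[0,1]$, and by analyticity on $\mathbb R$. Hence $U_0$ is a subspace. The same argument applies to $V_0$.

Fix $q\in V_0$. Convexity in $u$ gives
$$f(u,tq)+f(-u,tq)\ge2f(0,tq)=0 .$$
The left side is concave in $t\in\mathbb R$ and bounded below, so it is constant. Both summands are concave, so both are affine. Write $f(u,tq)=f(u,0)+t\ell(u)$.

For any $v$, the inequality
$$f(u,tq)\le f(u,v)+\langle\nabla_vf(u,v),tq-v\rangle$$
holds for all real $t$. This forces $\langle\nabla_vf(u,v),q\rangle=\ell(u)$, and hence $f(u,v+q)=f(u,v)+\ell(u)$.

The functions $\pm\ell=\lim_{t\to\infty}f(\cdot,\pm tq)/t$ are both convex, so $\ell$ is affine. Since $\ell(u)=\langle\nabla_vf(u,0),q\rangle$, we get $\ell(u)=\langle u,Mq\rangle$. Exchanging the players gives $f(u+p,v)=f(u,v)+\langle p,Mv\rangle$ for $p\in U_0$. Together these identities give (2).

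Differentiating (2) shows that, for $p\in U_0$ and $q\in V_0$,
$$\langle p,\nabla_uf(u,v)\rangle=\langle p,Mv\rangle,\quad \langle q,\nabla_vf(u,v)\rangle=\langle u,Mq\rangle,\quad \nabla f(p,q)=(Mq,M^Tp).\tag{4}$$
The saddle set is a product containing the origin, so it lies in $U_0\times V_0$. Saddle points are the zeros of $\nabla f$, and (4) identifies them. ∎

### Proof of Lemma 3

Concavity gives $\Delta(u,v)\ge f(u,0)\ge0$. Suppose $\Delta(u,v)=0$. Then $u\in U_0$, and (2) gives $\Delta(0,v)=\Delta(u,v)=0$. For the concave function $\psi(t)=f(0,tv)$, this says
$$\int_0^1(\psi'(t)-\psi'(1))\,dt=0 .$$
Thus $\psi'$ is constant on $[0,1]$. Since $\psi(0)=\psi'(0)=0$, we get $v\in V_0$.

Next, at step $i$,
$$\langle\nabla_uf(u_i,v_i^k),u_i\rangle\ge x_i^k-f(0,v_i^k)\ge x_i^k,\qquad \langle\nabla_vf(u_i,v_i^k),v_i^k\rangle=x_i^k-\Delta(u_i,v_i^k).$$
Expand the squares in $E_{i+1}$. Since $\nabla f$ is Lipschitz and vanishes at the origin, there is a constant $C$ with
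$$E_{i+1}\le(1+C\rho_i^2)E_i-2\rho_i\Big[\sum_k\Big(\lambda_i^k-\frac1K\Big)x_i^k+\frac1K\sum_k\Delta(u_i,v_i^k)\Big].\tag{5}$$
The conditional mean of the first sum is
$$\frac1{K|I_i|}\sum_{k\in I_i}\sum_{l\notin I_i}(x_i^k-x_i^l)\ \ge\ \frac{s_i}{K^2}\mathbf 1\{s_i>\epsilon_i\}.$$
Indeed, all terms are positive, and one of them equals $s_i$ when $s_i>\epsilon_i$. Lemma 1 finishes the proof. ∎

### Proof of Lemma 4

Let $n=K-1$ and $c_j=MQ(v_0^{j+1}-v_0^1)$. The map from initial beams to $(c_1,\dots,c_n)\in Y^n$ is linear and onto. It is therefore enough to prove the claims for almost every element of $Y^n$.

Part (a) is immediate. For (b), only finitely many $Z_\omega$ are nonzero, and each has dimension at most $n$. For almost every tuple, the projections of the $c_j$ span each of them.

For (c), suppose (3) holds with $\|p\|=1$, and put $w=(MM^T-\omega^2I)p$. The case $w=0$ is excluded by (b). Otherwise $w=\sum_j\theta_jc_j$ with some $\theta_l\ne0$. Since $p\perp w$, we have $\omega^2=\|M^Tp\|^2$, so $w$ is a smooth function of $p$. Hence $c_l$ is a smooth function of the following data:

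- a unit vector $p\in Z$, where $\dim Z\le r-1$;
- vectors $c_j\in Y\cap p^\perp$ for $j\ne l$;
- a vector $\theta\in\mathbb R^n$ with $\theta_l\ne0$.

These data form a manifold of dimension at most
$$(r-2)+(n-1)(r-1)+n=nr-1 .$$
Its image in $Y^n$ has measure zero. Take the union over $l$. ∎

### Proof of Lemma 5

Choose $\omega$ with $\dim Z_\omega=m$. Since $\dim B\le K-1<m$, there is a unit vector $p\in Z_\omega\cap B^\perp$. Put $q=M^Tp/\omega\in V_0$, so that $Mq=\omega p$.

Because $p\perp B$, the number $\beta_i=\langle q,v_i^k\rangle$ is independent of $k$ at $i=0$. By (4) it remains so. With $\alpha_i=\langle p,u_i\rangle$, equation (4) gives, for arbitrary weights,
$$\alpha_{i+1}=\alpha_i-\rho_i\omega\beta_i,\qquad \beta_{i+1}=\beta_i+\rho_i\omega\alpha_{i+1}.$$

Suppose $\alpha_0\neq0$. Each step is invertible, so $\xi_i=\alpha_i+\iota\beta_i$ never vanishes. Also
$$\xi_{i+1}=e^{\iota\omega\rho_i}\xi_i\,(1+O(\rho_i^2)).$$
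Hence $e^{-\iota\omega t_i}\xi_i$ has a nonzero limit $\xi$. Since $t_i\to\infty$ and $\rho_i\to0$, both $|\xi|$ and $-|\xi|$ are cluster points of $\alpha_i$. ∎

### Proof of Lemma 6

If $f$ is lossless and $r\ge1$, then $MM^T$ maps $Y$ to itself and is positive definite there, so $m\ge1$. Lemma 5 thus covers $K=1$. Assume $2\le K\le r$.

**Step 1: reduction to a bilinear game.** Put $W=M^TY\subseteq V_0$. The map $M:W\to Y$ is invertible. Write $u=y+u'$ and $v=w+v'$, with $y\in Y$, $u'\perp Y$, $w\in W$ and $v'\perp W$. By (2),
$$f(u,v)=\langle y,Mw\rangle+f(u',v').$$
The two groups of variables interact only through the weights.

Start all primed variables in the unit ball, and let $S=-\nabla^2_{vv}f$. Each difference of primed beams is multiplied by $I-\rho_iS$ at step $i$. Its component in $\ker S=V_0$ lies in $V_0\cap W^\perp=V^*$, and affects neither $f$ nor $\nabla f$. Its other component is $O(e^{-ct_i})$ for some $c>0$.

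The pair $(u',\bar v')$ therefore follows the linear one-beam iteration with an error $O(\rho_ie^{-ct_i})$, which is summable. By (5) with $K=1$, each step of that iteration has norm at most $1+O(\rho_i^2)$. So the primed variables stay bounded, and the values $f(u_i',v_i'^k)$ differ across $k$ by $O(e^{-ct_i})$, uniformly over all weights.

Thus the unprimed variables run the bilinear game with weights supported on beams within $\epsilon_i+O(e^{-ct_i})$ of the best. It suffices to prove the lemma for $f=u^TMv$, with $M$ an invertible $r\times r$ matrix, and any tolerances $\epsilon_i\ge0$ with $\sum\rho_i\epsilon_i<\infty$.

**Step 2: a trap at a late time.** The offsets $a^k=v_i^k-\bar v_i$ are now constant and sum to zero. Choose them affinely independent, and let $b^k=Ma^k$. Then $B=\operatorname{span}\{b^k\}$ has dimension $K-1<r$. Let $P$ be the orthogonal projection onto $B$.

The origin lies in the relative interior of the convex hull of the $b^k$. Hence, for some $\gamma>0$,
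$$N(u):=\max_k\langle u,b^k\rangle\ge2\gamma\|Pu\|.$$
Fix $\kappa\in(0,1/2]$ with $2\kappa\|M\|\le\gamma$. These constants, and those implicit below, can be taken uniform over a neighborhood of the chosen offsets.

Put $F_i=\|u_i\|^2+\|\bar v_i\|^2$. Suppose that at some time $n$, for a sufficiently small $\eta>0$,
$$\kappa^2<F_n<2\kappa^2,\quad \|Pu_n\|<\eta,\quad\|\bar v_n\|<\eta,\quad\sum_{i\ge n}(\rho_i^2+\rho_i\epsilon_i)<\eta.\tag{6}$$
With $b_i=\sum_k\lambda_i^kb^k$, the iteration satisfies
$$u_{i+1}=u_i-\rho_i(M\bar v_i+b_i),\qquad \bar v_{i+1}=\bar v_i+\rho_iM^Tu_{i+1},$$
$$N(u_i)-\epsilon_i\le\langle u_i,b_i\rangle\le N(u_i).$$
While $F_i\le1$, we have
$$F_{i+1}=F_i-2\rho_i\langle u_i,b_i\rangle+O(\rho_i^2).\tag{7}$$

Since $N\ge0$, induction gives $F_i\le2\kappa^2+O(\eta)\le4\kappa^2$ for all $i\ge n$. So $\|M\bar v_i\|\le\gamma$, and
$$\|Pu_{i+1}\|^2\le\|Pu_i\|^2-\rho_iN(u_i)+2\rho_i\epsilon_i+O(\rho_i^2).$$
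Summing gives $\sum_{i\ge n}\rho_iN(u_i)=O(\eta)$. By (7), $F_i\ge\kappa^2-O(\eta)$ for all $i\geq n$.

Moreover, $\langle\bar v_i,a^k\rangle$ changes in one step by
$$\rho_i\langle u_{i+1},b^k\rangle=O(\rho_iN(u_i)+\rho_i^2).$$
Hence the projection of $\bar v_i$ onto $\operatorname{span}\{a^k\}=M^{-1}B$ remains $O(\eta)$.

Suppose $u_i$ converges. Its limit is zero, since otherwise $\bar v_i$ would be unbounded. Over a time window starting at $t_i$, of length $T\in[1,2]$, the vector $\bar v$ then changes by $o(1)$. So $(I-P)u$ changes by $-T(I-P)M\bar v_i+o(1)$. It follows that $(I-P)M\bar v_i\to0$, that is, the distance from $\bar v_i$ to $M^{-1}B$ tends to zero. Thus $\limsup F_i=O(\eta^2)$, which contradicts $F_i\ge\kappa^2-O(\eta)$.

**Step 3: reaching the trap.** Choose $n$ with $\sum_{i\ge n}\rho_i^2<\eta/2$. Set $\bar v_n=0$, and take $u_n\perp B$ with $\|u_n\|^2=3\kappa^2/2$. For $i=n-1,\dots,0$, define
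$$\bar v_i=\bar v_{i+1}-\rho_iM^Tu_{i+1},\qquad y_i=u_{i+1}+\rho_iM\bar v_i,\qquad u_i=y_i+\rho_ib^k,$$
where $k$ maximizes $\langle y_i,b^k\rangle+\rho_i\|b^k\|^2/2$. For $l\ne k$,
$$\langle u_i,b^k-b^l\rangle\ge\rho_i\|b^k-b^l\|^2/2>0 .$$
This is therefore a forward trajectory whenever the first $n$ tolerances are smaller than these margins.

Multiplying the initialization by $\Lambda$ is equivalent to dividing all tolerances by $\Lambda^2$. For large $\Lambda$, the margin conditions and the last inequality of (6) hold in the rescaled variables. The finitely many strict inequalities persist on a neighborhood of the initialization. ∎

### Proof of Theorem 7

Lemmas 5 and 6 give all the negative assertions. For the positive ones, fix initial beams satisfying Lemma 4, and any $u_0$.

**Step 1: normalization.** Move the origin to the projection of $(u_0,\bar v_0)$ onto $U^*\times V^*$. By (4), $u_i\perp U^*$ and $\bar v_i\perp V^*$ for all $i$. The vectors $a^k=Q(v_i^k-\bar v_i)$ are constant and sum to zero, and $B=\operatorname{span}\{Ma^k\}$. We show that $u_i\to0$.

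The partial sums of $\sum_i\rho_i(\lambda_i-\bar\lambda_i)$ form an $L^2$-bounded martingale, so the series converges almost surely. Fix a sample path on which it converges and on which Lemma 3 holds.

**Step 2: limit paths.** Interpolate the iterates linearly between the times $t_i$, and extend the weights as step functions. The interpolated iterates are bounded and uniformly Lipschitz.

For any $\tau_n\to\infty$, the time shifts by $\tau_n$ have a subsequence along which the iterates converge locally uniformly on $[0,\infty)$ and the weights converge weak-\* in $L^\infty$. Passing to the limit in (1) gives a *limit path* satisfying, almost everywhere,
$$\dot u=-\sum_k\lambda^k(t)\nabla_uf(u,v^k),\qquad\dot v^k=\nabla_vf(u,v^k).$$

By Lemma 3 and $\epsilon_i\to0$, the integrals of $\Delta$ and of the spread $s$ over shifted windows of fixed length tend to zero. So on a limit path $u\in U_0$, all $v^k\in V_0$, and all beams have the same value. In particular $v^k=\bar v+a^k$. By (2) and (4),
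$$u\perp B,\qquad\dot u=-M\bar v-b(t),\qquad\dot{\bar v}=M^Tu\in V_0,\tag{8}$$
where $b(t)=\sum_k\lambda^k(t)Ma^k\in B$.

**Step 3: limit paths are sums of harmonics.** Since $\dot u\in Y$, we can write $u=c+y(t)$ with $c\perp Y$ constant and $y(t)\in H:=Y\cap B^\perp$. Let $\Pi$ be the orthogonal projection onto $H$. Since $QM^Tc=0$, (8) gives
$$\dot y=-\Pi M\bar v,\qquad\ddot y=-\Pi MQM^Ty .$$
The operator $\Pi MQM^T$ is symmetric and positive definite on $H$, because $QM^T$ is injective on $Y=\operatorname{range}(MQ)$. Therefore
$$u(t)=c+\sum_\omega(p_\omega\cos\omega t+p_\omega'\sin\omega t),$$
where the sum is over finitely many distinct $\omega>0$. Each coefficient $p\in\{p_\omega,p'_\omega\}$ lies in $H$ and satisfies $\Pi MQM^Tp=\omega^2p$.

The path $u(t)$ stays in the subspace $\{p\in U_0:M^Tp\in V_0\}$. By linear independence of the harmonics, so do $c$ and all the coefficients. This has two consequences.

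First, $M^Tc=QM^Tc=0$, so $c\in U^*$. Both $u(t)$ and $Y$ are orthogonal to $U^*$, so $c=0$.

Second, each coefficient $p$ lies in $Z$, and $(MM^T-\omega^2I)p$ lies in $Y\cap H^\perp=B$. So every nonzero coefficient satisfies (3).

Suppose $K\ge r+1$, or that $K\ge m+1$ and $f$ is not lossless. Then Lemma 4(a) or (c) excludes (3). Hence $u\equiv0$ on every limit path, and $u_i\to0$.

**Step 4: the case $\sum\rho_i\epsilon_i=\infty$ and $K\ge m+1$.** Let $\epsilon(t)$ and $\chi(t)$ be the step functions with values $\epsilon_i$ and $\mathbf 1\{s_i>\epsilon_i\}$ on $[t_i,t_{i+1})$. Lemma 3 gives $\int\epsilon\chi<\infty$, whereas $\int\epsilon=\infty$.

For any $T,\delta>0$, there are arbitrarily late windows of length $T$ on which $\int\chi<\delta$. Otherwise, for some $\tau$, monotonicity of $\epsilon$ would give
$$\int\epsilon\chi\ \ge\ \delta\sum_{n\ge1}\epsilon(\tau+nT)\ \ge\ \frac\delta T\int_{\tau+T}^\infty\epsilon=\infty .$$

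Choose $\tau_n\to\infty$ with $\int_{\tau_n}^{\tau_n+n}\chi<1/n$, and take a corresponding limit path. Where $\chi=0$, the vector $\bar\lambda_i$ is uniform on all $K$ beams. Together with the convergence of the martingale, this shows that the limiting weights equal $1/K$. Hence $b(t)=0$.

Now (8) gives $\ddot u=-MM^Tu$. Every coefficient from Step 3 therefore lies in $Z_\omega\cap B^\perp$, and vanishes by Lemma 4(b). On this limit path $u\equiv0$ and $M\bar v=0$. Thus $\bar v\in V^*$, and Step 1 gives $\bar v=0$.

Since $E_i$ converges, its limit equals its value on this path, namely $\frac1K\sum_k\|a^k\|^2$. But for every $i$,
$$E_i\ge\|u_i\|^2+\frac1K\sum_k\|v_i^k-\bar v_i\|^2\ge\|u_i\|^2+\frac1K\sum_k\|a^k\|^2 .$$
Hence $u_i\to0$. ∎

### Proof of Theorem 8

Put $J=\lfloor d/(2K)\rfloor$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of
$$\operatorname{span}\{(MM^T)^jMa^k:0\le j<J,\ 1\le k\le K\}.$$
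This projection is deterministic and has rank at least $d/2$.

The offsets are constant, so $v_i^k=w_i+a^k$ for all $i$. Write $(u_i,w_i)=(\hat u_i,\hat w_i)+(\tilde u_i,\tilde w_i)$. The first term is the one-beam trajectory from $(u_0,w_0)$. The second starts at zero and obeys
$$\tilde u_{i+1}=\tilde u_i-\rho_iM\Big(\tilde w_i+\sum_k\lambda_i^ka^k\Big),\qquad\tilde w_{i+1}=\tilde w_i+\rho_iM^T\tilde u_{i+1}.$$

**The forced part.** Expanding this recursion gives representations
$$\tilde u_i=\sum_{j,k}c_{ijk}(MM^T)^jMa^k,\qquad\tilde w_i=\sum_{j,k}c'_{ijk}(M^TM)^ja^k .$$
The sums $\alpha_i=\sum_{j,k}|c_{ijk}|e^{2j+1}$ and $\beta_i=\sum_{j,k}|c'_{ijk}|e^{2j}$ satisfy
$$\alpha_{i+1}\le\alpha_i+e\rho_i(\beta_i+1),\qquad\beta_{i+1}\le\beta_i+e\rho_i\alpha_{i+1}.$$
Hence $1+\alpha_n+\beta_n\le\prod_{i<n}(1+e\rho_i)^2\le e^{6t_n}$. The projection $\Pi$ removes all terms with $j<J$, and $2J\ge d/K-2$. For arbitrary weights and all $n$ in the stated range,
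$$\|\Pi\tilde u_n\|\le e^{6t_n-2J}R\sqrt d\le\sigma\sqrt d/8 .$$

**The free part.** In singular-vector coordinates, a one-beam step consists of blocks
$$\begin{pmatrix}1&-h\\h&1-h^2\end{pmatrix},\qquad 0<h\le\rho_i .$$
Such a block has determinant $1$ and squared Frobenius norm $2+h^4$. Its singular values $s\geq1$ and $1/s$ thus satisfy $s-1/s=h^2$, so $s\le1+h^2$. The product of the first $n$ steps therefore has all singular values in $[\sigma,1/\sigma]$.

Consequently $\Pi\hat u_n$ is a centered Gaussian with covariance at least $\sigma^2I$ on the range of $\Pi$. The standard bound $\Pr(\chi^2_k\le k/2)\le e^{-k/16}$ gives
$$\Pr\big(\|\Pi\hat u_n\|\le\sigma\sqrt d/2\big)\le e^{-d/32}.\tag{9}$$
Also $\|(u_0,w_0)\|\le2\sqrt d$, except with probability at most $(2/e)^d\le e^{-d/32}$. On that event, $\|\hat u_{i+1}-\hat u_i\|\le2\rho_i\sqrt d/\sigma$.

Cover $[0,d/6]$ by at most $4d/\sigma^2$ intervals of length $\sigma^2/16$. Apply (9) at the first time $t_n$ in each interval that contains one. With the claimed probability, $\|\Pi\hat u_n\|\ge3\sigma\sqrt d/8$ whenever $t_n\le d/6$. Subtracting the forced part proves the theorem. ∎

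### Proof of Theorem 9

Let $\theta>0$ be a small absolute constant. All implicit constants below are independent of $\theta$, $K$, the schedule and the weights.

Multiplying $f$ by a constant has the same effect on (1) as multiplying the steps by it. It therefore suffices to construct a function with a $4$-Lipschitz gradient for steps scaled down by a factor of at least $4$. We choose the factor so that
$$\theta^{-2}\sum_i\rho_i^2+\theta^{-4}\rho_0<1 .$$

**Step 1: the function.** Let $\rho(t)=\rho_i$ on $[t_i,t_{i+1})$, and $\rho(t)=\rho_0$ for $t<0$. For $t\ge0$ define
$$G(t)=\int_0^\infty e^{-\theta^2s}\rho(t-s)\,ds,\qquad\zeta(t)=\int_t^\infty G .$$
Monotonicity of $\rho$ gives $\rho(t)\le\theta^2G(t)$. Hence $G'=\rho-\theta^2G\in[-\theta^2G,0]$ almost everywhere. Since $G(t)\to0$, integrating this equation gives
$$\zeta(0)=\theta^{-2}\sum_i\rho_i^2+\theta^{-4}\rho_0<1 .$$

Define $g(\zeta(t))=G(t)$ and $g(0)=0$, and extend $g$ outside $[0,\zeta(0)]$ with slope $\theta^2$. Then $g$ is nondecreasing, $\theta^2$-Lipschitz, and positive on $(0,\infty)$.

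For $u\in\mathbb R^2$ and $v=(w,z)\in\mathbb R^2\times\mathbb R$, put
$$f(u,v)=\langle u,w\rangle-\operatorname{dist}(v,\mathcal C)^2-\int_0^zg,\qquad\mathcal C=\{(w,z):\|w\|\le1+z\}.$$
This function is convex–concave, has a $4$-Lipschitz gradient, and has a saddle point of value $0$ at the origin. Testing $v=(u/\|u\|,0)$ shows that $\phi(u)\ge\|u\|$.

Where $z>-1$ and $h:=\|w\|-1-z>0$, the squared distance equals $h^2/2$. In this region,
$$\nabla_uf=w,\qquad\nabla_wf=u-h\,w/\|w\|,\qquad\partial_zf=h-g(z).\tag{10}$$

**Step 2: rotating coordinates.** Identify $\mathbb R^2$ with $\mathbb C$. Write the first beam as $(\ell e^{\iota\psi},z)$, and write $u=(p+\iota(\ell+x))e^{\iota\psi}$. Put $X=(p,x,h)$, with $h=\ell-1-z$. Describe the other beams by $\delta^k\in\mathbb R^3$, where
$$w^k-w^1=(\delta^k_1+\iota\delta^k_2)e^{\iota\psi},\qquad z^k-z=\delta^k_3 .$$
In these coordinates, the one-beam flow of (10) is
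$$\dot\psi=1+\frac x\ell,\qquad\dot p=\Big(2+\frac x\ell\Big)x,\qquad\dot x=h-\Big(2+\frac x\ell\Big)p,\qquad\dot h=p-2h+g(z).$$

Suppose that all beams lie in the region of (10), that $0\le z\le1$, and that $X$, the $\delta^k$ and $\rho$ are small. The weighted $u$-gradient differs from $w^1$ by at most $\max_k\|\delta^k\|$. Taylor expansion of (1) therefore gives
$$X^+=X+\rho N_1\big(X-g(z)X_*\big)+O\Big(\rho\big(\|X\|^2+\max_k\|\delta^k\|+\rho\big)\Big),\tag{11}$$
where
$$N_1=\begin{pmatrix}0&2&0\\-2&0&1\\1&0&-2\end{pmatrix},\qquad X_*=\Big(\frac13,0,\frac23\Big).$$

In the difference of two beam updates, $u^+$ cancels. The values of $h$ at beams $k$ and $1$ differ by $\delta^k_1-\delta^k_3+O(\|\delta^k\|^2)$. Their values of $g$ differ by at most $\theta^2\|\delta^k\|$. The frame turns by the angle $\rho(1+O(\|X\|+\rho))$. Hence
$$(\delta^k)^+=(I+\rho N_2)\delta^k+O\Big(\rho\big(\|X\|+\|\delta^k\|+\rho+\theta^2\big)\|\delta^k\|\Big),\tag{12}$$
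where
$$N_2=\begin{pmatrix}-1&1&1\\-1&0&0\\1&0&-1\end{pmatrix}.$$

The characteristic polynomials of $N_1$ and $N_2$ are $\mu^3+2\mu^2+4\mu+6$ and $\mu^3+2\mu^2+\mu+1$. By the Routh–Hurwitz criterion, all their roots have negative real parts. So there are fixed norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$, and an absolute constant $c>0$, such that
$$\|I+\rho N_j\|_{(j)}\le1-c\rho\qquad(0\le\rho\le c,\ j=1,2).$$

**Step 3: an invariant region.** Write $g_i=g(z_i)$. We claim that each step preserves the conditions
$$\zeta(t_i)\le z_i\le1,\qquad\|X_i-g_iX_*\|_{(1)}\le\theta g_i,\qquad\max_k\|\delta_i^k\|_{(2)}\le\theta^2g_i.\tag{13}$$

Assume (13). Then
$$0<g_i\le\theta^2,\qquad \|X_i\|=O(g_i),\qquad \rho_i\le\theta^2G(t_i)\le\theta^2g_i .$$
Every beam has $h=(2/3+O(\theta))g_i>0$ and third coordinate greater than $-1$. So (10)–(12) apply.

For small $\theta$, (10) gives $z_i-\rho_ig_i/2\le z_{i+1}\le z_i$. Hence
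$$(1-\theta^2\rho_i)g_i\le g_{i+1}\le g_i.\tag{14}$$
The map $z\mapsto z-\rho_ig(z)/2$ is increasing, and $G\ge G(t_i)/2$ on $[t_i,t_{i+1}]$. Therefore
$$z_{i+1}\ge\zeta(t_i)-\rho_iG(t_i)/2\ge\zeta(t_{i+1}).$$

Finally, (11), (12) and (14) give, for an absolute constant $C$,
$$\|X_{i+1}-g_{i+1}X_*\|_{(1)}\le(1-c\rho_i+C\theta\rho_i)\,\theta g_i,$$
$$\|\delta_{i+1}^k\|_{(2)}\le(1-c\rho_i+C\theta^2\rho_i)\,\theta^2g_i .$$
For small $\theta$, both factors in parentheses are at most $1-\theta^2\rho_i$. By (14), condition (13) holds at $i+1$.

Along any run that starts in (13), we thus have
$$\phi(u_i)\ge\|u_i\|\ge\ell_i+x_i\ge1-O(\theta^2)\ge1/2 .$$

**Step 4: the initialization.** Choose a state $(u^\circ,v^\circ)$ with $\zeta(0)<z<1$ and $X=g(z)X_*$. If all beams equal $v^\circ$, the inequalities (13) hold strictly at $i=0$. By continuity there is $\varrho\in(0,1/2]$, independent of $K$, such that they hold whenever $\|u_0-u^\circ\|\le\varrho$ and all $\|v_0^k-v^\circ\|\le\varrho$.

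Replace $f$ by
$$\hat f(u,v)=\varrho^{-2}f(u^\circ+\varrho u,\ v^\circ+\varrho v).$$
This change of variables preserves the iteration (1) and the Lipschitz constant of the gradient. It turns the neighborhoods above into unit balls, and it makes the optimality gap at least $\varrho^{-2}/2\ge1$ at every iteration. ∎
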